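\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{xcolor} \definecolor{shadecolor}{rgb}{.95,.95,.95}
\usepackage[hidelinks]{hyperref}

\newtheorem{myDefinition}{Definition}
\newtheorem{myTheorem}{Theorem}
\newtheorem{myLemma}{Lemma}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sg}{\mathsf{g}}

\title{On the Indistinguishability of Hybridization and\\
Incomplete Lineage Sorting from Gene Tree Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incomplete lineage sorting (ILS) and hybridization both make gene trees
disagree, and network inference relies on the two processes leaving
different patterns in gene tree frequencies. We prove that hybridization can
imitate ILS exactly. For every species tree or network with finite branch
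lengths, and every finite sample of individuals, the distribution of gene
tree topologies under the multispecies coalescent equals that of a finite
network with no ILS. The same network reproduces every nearby distribution,
forms a single blob, and can be made to contain any prescribed
hybridizations. Hence not even the full likelihood distinguishes a species
tree from all networks. We also show that any branch can be replaced by a
2-blob without changing the likelihood for samples of a given size. Finally,
for fixed $k\geq4$ and branch lengths in a fixed range, $\Theta(n)$
hybridizations are necessary and sufficient to reproduce the $k$-taxon
concordance factors of an $n$-taxon species tree without ILS.
\end{abstract}

\section{Introduction}

\noindent\textbf{Background.}
Different loci sampled from the same species often have different trees. One
cause is incomplete lineage sorting (ILS): two gene lineages, traced back in
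time, reach a speciation event from the same population without having
coalesced. Another is hybridization, a word that we use for any transfer of
genes between populations. The network multispecies coalescent
\cite{Meng2009,Yu2012} includes both, and assigns a probability to each gene
tree topology. These probabilities define the likelihood of a network. Their
4-taxon marginals, the quartet concordance factors (CFs), define the
pseudolikelihood of \cite{SolisLemus2016}.

Sol\'is-Lemus, Coen and An\'e \cite{SolisLemus2020} studied when a level-1
network can have the same quartet CFs as the network with one hybridization
removed. They found that this always happens for a cycle with two nodes, and
never for a longer cycle, given non-degenerate parameters and enough taxa
around the cycle. They left open what happens for broader classes of
networks, and how much more the full likelihood can detect. Later work has
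extended the positive results in both directions
\cite{Banos2019,Allman2023,Allman2024,Allman2025,Holtgrefe2025,Cummings2026}.
Here we remove both restrictions and ask the underlying question. Is there
any pattern in gene tree frequencies that ILS on a species tree produces and
that hybridization cannot?

\medskip
\noindent\textbf{Main findings.}
There is none. The gene tree distribution of any species tree, or of any
network with finite branch lengths, is exactly the distribution of a finite
network without ILS. It is even an interior point of the set of
distributions of that network (Theorem \ref{mainThm}). This holds for any
number of taxa and any finite number of individuals per taxon. Hybridization
can also be hidden inside a single branch (Theorem \ref{blobThm}). To match
the data used by a pseudolikelihood, a number of hybridizations linear in the
number of taxa is enough (Theorem \ref{sizeThm}).

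An approximate imitation is easy to obtain. In the Moran model
\cite{Moran1958}, lineages move among sites and merge when they meet, and
their genealogy is Kingman's coalescent \cite{Kingman1982}. If each site is
read as a population and time is discretized, this model becomes a network.
However, approximation says nothing about identifiability: every tree is
also a limit of level-1 networks that can be distinguished from it. To obtain
equality, we use the fact that many schedules of migration rates give exactly
Kingman's coalescent. We prove that at one of them, the map from rates to
genealogies has a surjective derivative. All errors of approximation can then
be cancelled by adjusting the rates.

\medskip
\noindent\textbf{Comparison to \cite{SolisLemus2020} and \cite{Brits2026}.}
The invisible 2-cycles of \cite{SolisLemus2020} depend on the fact that
quartet CFs record just one number about a branch. The full likelihood
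depends on the whole distribution of the forest formed in the branch, and
Theorem \ref{blobThm} matches this distribution. For networks of arbitrary
level, Brits, Holtgrefe, van Iersel and Martin \cite{Brits2026} proved that
under the Jukes--Cantor model without ILS, a network never has the site
pattern distribution of a tree unless it is a tree with 2-blobs added.
Theorem \ref{mainThm} shows that the corresponding statement for gene tree
topologies under the coalescent fails at every species tree.

\section{Topology identifiability: hybridization that imitates ILS}

We consider rooted binary networks $\N$ on a taxon set $X$, with branch
lengths $\bs t$ in coalescent units and inheritance probabilities
$\bs\gamma$ in $(0,1)$. The root and the tree nodes are the
\emph{speciation nodes}. Lineages choose their parents at hybrid nodes
independently. The Supplementary Material recalls these standard notions.

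\begin{myDefinition}[Gene tree distribution]
A \textbf{sample} is a finite set $Y$ of individuals, with at least one from
each taxon. Let $\Delta(Y)$ be the set of probability distributions on rooted
binary trees with leaf set $Y$ that are invariant under permutations of
individuals within taxa. We write $P(\N,\bs t,\bs\gamma)\in\Delta(Y)$ for the
distribution of the gene tree topology under the coalescent model.
\end{myDefinition}

The distribution of unrooted gene trees and the CFs of all orders are linear
functions of $P(\N,\bs t,\bs\gamma)$. Two networks with the same gene tree
distribution therefore have the same likelihood and pseudolikelihood on every
data set of gene tree topologies.

\begin{myDefinition}[ILS-free parameters]
Parameters $(\bs t,\bs\gamma)$ on a network are \textbf{ILS-free} if all
branch lengths are positive and every edge incident to a speciation node has
infinite length.
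\end{myDefinition}

With ILS-free parameters, at most one lineage reaches a speciation event from
each daughter population. If one individual is sampled per taxon, then no two
lineages ever leave an edge together. The gene tree is then the displayed
tree obtained by choosing one parent at each hybrid node, and all discordance
is due to hybridization.

\begin{myDefinition}[Imitation]
A network topology $\N'$ \textbf{imitates} $P\in\Delta(Y)$ if
$P=P(\N',\bs t,\bs\gamma)$ both
\begin{itemize}
\item for some ILS-free parameters, and
\item for some parameters with all branch lengths in $(0,\infty)$.
\end{itemize}
\end{myDefinition}

The second requirement ensures that our conclusions also hold in the usual
parameter space, which excludes infinite lengths. We need only one assumption
on the tree or network to be imitated.

\begin{shaded*}
\noindent (A1)\quad All branch lengths are finite, and those of the pendant
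edges are positive.
\end{shaded*}

\begin{framed}
\begin{myTheorem}\label{mainThm}
Fix a taxon set $X$ and a sample $Y$. Let $\mathcal K\subset\Delta(Y)$ be a
compact set, each element of which is the gene tree distribution of a tree or
network satisfying A1. Then there is an open subset $\mathcal O$ of
$\Delta(Y)$, containing $\mathcal K$, with the following property. For every
network topology $\mathcal H$ on $X$, there is a finite binary network
topology $\N'$ on $X$ such that
\begin{itemize}
\item $\N'$ imitates every distribution in $\mathcal O$,
\item $\N'$ contains $\mathcal H$, and
\item the only cut edges of $\N'$ are its pendant edges.
\end{itemize}
\end{myTheorem}
\end{framed}

We prove Theorem \ref{mainThm} in Section \ref{proofMain}. The set
$\mathcal K$ can be a single distribution. It can also consist of the
distributions of all species trees on $X$ with branch lengths in an interval
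$[a,b]\subset(0,\infty)$, and then one network topology imitates all of these
trees. Thus any test of the hypothesis of a species tree, if based on gene
tree topologies, has power no greater than its level against some network
without ILS, however many loci are used.

The theorem also shows that the distributions of all networks with branch
lengths in $(0,\infty)$ form an open subset of $\Delta(Y)$. In particular,
the only polynomial equations that hold for all networks are those that hold
on all of $\Delta(Y)$.

\subsection{Hybridization within a single branch}

The network in Theorem \ref{mainThm} is one large blob. We next show that
hybridization can be equally well hidden in a blob with two cut edges.

\begin{myDefinition}[2-blob]
A \textbf{segment} is a directed acyclic graph with one source, of outdegree
1, and one sink, of indegree 1, whose other nodes are tree nodes or hybrid
nodes. It is a \textbf{2-blob} if its top and bottom edges are distinct and
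are its only cut edges.
\end{myDefinition}

A segment can be substituted for any edge of a network. If that edge is a
hybrid edge, its inheritance probability passes to the bottom edge of the
segment.

\begin{framed}
\begin{myTheorem}\label{blobThm}
For every integer $k\geq 2$, every $t\in(0,\infty)$ and every segment
$\mathcal H$, there is a 2-blob containing $\mathcal H$, with all branch
lengths in $(0,\infty)$, that has the following property. Substituting it for
an edge of length $t$, in any network, leaves the gene tree distribution
unchanged for every sample of at most $k$ individuals.
\end{myTheorem}
\end{framed}

We prove Theorem \ref{blobThm} in Section \ref{proofBlob}. It shows that
passing from quartets to quintets, or to subsets of any fixed size, does not
make all 2-blobs detectable.

\section{Number of hybridizations under a pseudolikelihood model}

Theorem \ref{mainThm} gives no bound on the size of $\N'$. With one
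individual from each of $n$ taxa, an ILS-free network with $h$ hybridizations
produces at most $2^h$ gene trees. A species tree satisfying A1 produces all
$(2n-3)!!$ of them, so $h$ must be at least of order $n\log n$. Fewer
hybridizations are needed to match the data of a pseudolikelihood.

\begin{myDefinition}[CFs of order $k$]
The \textbf{CFs of order} $\bs k$ are the distributions of the rooted gene
trees induced on the subsets of at most $k$ individuals.
\end{myDefinition}

\begin{framed}
\begin{myTheorem}\label{sizeThm}
Fix $k\geq4$ and $0<a\leq b<\infty$. There is a constant $C=C(k,a,b)$ such
that the following holds for every binary species tree $\mathcal T$ on
$n\geq4$ taxa with branch lengths in $[a,b]$, when one individual is sampled
per taxon.
\begin{itemize}
\item Some ILS-free network with at most $Cn$ hybridizations has the same CFs
of order $k$ as $\mathcal T$.
\item Every ILS-free network with the same unrooted quartet CFs as
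$\mathcal T$ has at least $n/3-1$ hybridizations.
\end{itemize}
\end{myTheorem}
\end{framed}

We prove Theorem \ref{sizeThm} in Section \ref{proofSize}.

\section{Discussion}

\noindent\textbf{Main findings.}
Gene tree topologies can show that a history is not a tree, but they cannot
show that it is one. A data set that is fitted perfectly by ILS alone is also
fitted perfectly by hybridization alone. Any division of discordance between
the two causes that uses only topologies must therefore rest on a restriction
of the class of networks, such as a bound on the level or a penalty on the
number of hybridizations.

The open set in Theorem \ref{mainThm} has a further consequence. Suppose that
gene tree frequencies are distorted, for instance by estimation error, in a
way that treats the individuals of each taxon alike. If the distortion is
small enough, then some network explains it exactly.

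\medskip
\noindent\textbf{Limitations and Future work.}
Our networks depend on the sample size, have stacked hybrid nodes, and are
far larger than those used in practice. We do not claim that they are
biologically plausible. We have not estimated the constant $C$ or the size of
$\mathcal O$. The prescribed network $\mathcal H$ is entered with a small
inheritance probability, although in the ILS-free case the hybridizations
together account for all of the discordance. The least number of
hybridizations needed to imitate a species tree under the full likelihood
remains unknown. Our results concern topologies only, and do not cover gene
trees with branch lengths or sequence data.

\medskip
\noindent\textbf{Comparison to earlier work.}
Identifiability from CFs has been established for features of level-1
networks \cite{SolisLemus2016,SolisLemus2020,Banos2019,Allman2024,
Cummings2026}, for classes of galled networks
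\cite{Allman2025,Holtgrefe2025}, and for the tree of blobs of an arbitrary
network with generic parameters \cite{Allman2023}. These results restrict the
network or exclude special parameters, so they do not conflict with ours.
Theorem \ref{mainThm} shows that some such condition is needed for every
finite sample, and that every species tree is affected when it is dropped.

Earlier negative results compare networks that display the same trees
\cite{Pardi2015}, or particular networks with the same quartet CFs
\cite{Rhodes2024}. Networks of the first kind can sometimes be separated
under the coalescent by sampling more individuals \cite{Zhu2017}. Francis and
Steel \cite{Francis2015} studied networks whose average distances fit a tree.
Kubatko, Linz and Wicke \cite{Kubatko2026} asked whether ILS can be
distinguished from a random model of lateral gene transfer, for two and three
species. We know of no earlier exact imitation of the full gene tree
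distribution for samples of arbitrary size.

Our proofs borrow two ideas. The migration processes that we call neutral are
variants of the Moran model \cite{Moran1958} and of the lookdown construction
of Donnelly and Kurtz \cite{Donnelly1996}. The strategy of searching, among
trajectories with a given outcome, for one with a controllable linearization
is Coron's return method \cite{Coron1992}. The main new ingredient is the
rank computation in Lemmas \ref{markLem} and \ref{spanLem}.

\section{Proofs}

We first fix notation, then derive the three theorems from the lemmas in
Section \ref{auxsec}. The proofs of the lemmas do not use the theorems.

\subsection{Notation: forests and island processes}\label{notation}

\noindent\textbf{Forests.}
Trees are rooted, binary and leaf-labeled, and a single leaf counts as a
tree. The tree $A\vee B$ is obtained by joining $A$ and $B$ under a new root.
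A \emph{forest} on a set $S$ is a set of trees whose leaf sets partition $S$.
Let $V_S$ be the real vector space with these forests as a basis. We write
the union of forests on disjoint sets as a product, and extend it bilinearly.
Kingman's generator is
\[
QF=\sum_{\{A,B\}\subset F}
\big((F\text{ with $A$ and $B$ replaced by }A\vee B)-F\big).
\]
If the forest $F$ enters an edge of length $t$, then the forest that leaves
it has distribution $e^{tQ}F$. Put $K=\lim_{t\to\infty}e^{tQ}$, and let $F_0$
denote a forest of single leaves. Let $V^0\subset V_Y$ be the subspace of
vectors that have coefficient sum zero and are invariant under permutations
within taxa.

\medskip
\noindent\textbf{Islands.}
Consider a \emph{mainland} and a finite set $I$ of \emph{islands}. A
\emph{state} on $S$ is a forest on $S$ with a location for each tree. The
mainland can hold any number of trees, and an island at most one. We use the
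following linear operators on the span of the states. A tree that moves to an
occupied island is joined with the tree already there.
\begin{itemize}
\item $\pi$ forgets the locations.
\item $J_{ij}$ moves the tree on island $i$, if there is one, to island $j$.
We put $Z_{ij}=J_{ij}-1$.
\item $E_j$ is the sum, over the trees $A$ on the mainland, of
(move $A$ to island $j$)${}-1$.
\item $Q_{\rm main}$ applies $Q$ to the trees on the mainland.
\item For $S'\subset S$, the \emph{restriction} $r_{S'}$ deletes all leaves
outside $S'$. A tree that loses all its leaves disappears. We use the same
symbol for forests.
\end{itemize}
The operators $\pi$, $J_{ij}$, $E_j$, $Q_{\rm main}$ and $Q$ are defined for
every leaf set. They commute with relabeling and with restriction, since
moving or joining a tree with no leaves in $S'$ does not change the
restricted state.

Given rates $q_{ij}\geq0$, consider the Markov generator
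\begin{equation}\label{gen}
G=Q_{\rm main}+\sum_{j\in I}E_j+\sum_{i\neq j}q_{ij}Z_{ij}.
\end{equation}
We call $G$ \emph{neutral} if $q_{ij}+q_{ji}=1$ for all $i\neq j$. In that
case any two trees are joined at rate 1, wherever they are. Hence
\begin{equation}\label{neutral}
\pi G=Q\pi\qquad\text{for neutral }G.
\end{equation}
A \emph{schedule} is a finite sequence of stages. Each stage runs a generator
\eqref{gen}, with all $q_{ij}>0$, for a positive time, and new empty islands
may be added before it. We identify a schedule with its transition operator
$U$, and write $|U|$ for its total duration. It is neutral if all its
generators are.

\medskip
\noindent\textbf{Nondegeneracy.}
Let $\nu$ be a distribution of states on $Y$, invariant under permutations
within taxa. Write $[k]=\{1,\dots,k\}$. For an injection $\sigma:[k]\to Y$ and
a $k$-tuple $\ell$ of distinct islands, let $\nu(\sigma,\ell)$ be the
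probability that $\sigma(a)$ is on island $\ell_a$ for every $a\in[k]$. This
depends on $\sigma$ only through its \emph{word} $w$, the sequence of taxa of
$\sigma(1),\dots,\sigma(k)$, so we also write $\nu(w,\ell)$. We call $\nu$
\emph{nondegenerate} if, for each $k\leq|Y|$, the vectors
$(\nu(w,\ell))_\ell$ of the words $w$ that occur are linearly independent.
This is an open condition, and adding empty islands does not affect it.

\medskip
\noindent\textbf{Wirings.}
A \emph{move} is an operator $1+pZ_{ij}$ with $0<p<1$. In an \emph{entrance},
each taxon has its own set of at least two islands, called its \emph{cells}.
Each individual independently picks a uniformly random cell of its taxon, and
the individuals in each cell are joined into one tree by $K$. A \emph{wiring}
is an entrance followed by finitely many moves. In a \emph{family of
wirings}, the cells and the sequence of pairs $(i,j)$ are fixed, and the
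probabilities $p$ depend continuously on a parameter in a compact set.
Lemma \ref{wireLem} turns wirings into networks.

\medskip
\noindent\textbf{Covering.}
Let $f$ be a continuous map from a compact set $\Theta$ to a
finite-dimensional Euclidean affine space, and let $B(p,\eta)$ denote a
closed ball in that space. We say that $f$ \emph{$\eta$-covers} $p$ if there
is a continuous map $\phi:B(p,2\eta)\to\Theta$ with $|f(\phi(b))-b|<\eta$ for
all $b\in B(p,2\eta)$. By Lemma \ref{coverLem}, the image of $f$ then
contains $B(p,\eta)$, and the property survives small uniform changes of $f$.

\subsection{Proof of Theorem \ref{mainThm}: imitation of ILS}\label{proofMain}

\begin{proof}
In Steps 1--4 we fix a network $\N$ satisfying A1, with gene tree
distribution $P$.

\medskip
\noindent\textbf{Step 1: replacing the edges of $\N$ by islands.}
Let $t_x$ be the length of the pendant edge of taxon $x$. By Lemmas
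\ref{popLem} and \ref{coverLem}, there is a wiring for the individuals of $x$
whose forest has distribution exactly $e^{t_xQ}F_0$. We use disjoint islands
for different taxa, and assign the islands of $x$ to its pendant edge. We
treat the rest of $\N$ from the leaves upward.
\begin{itemize}
\item At a tree node, the parent edge receives the islands of both child
edges.
\item At a hybrid node with inheritance probabilities $\gamma$ and
$1-\gamma$, we create an empty island $i'$ for each island $i$ of the child
edge, and apply $1+\gamma Z_{ii'}$. The first parent edge receives the new
islands, and the second receives the old ones.
\item Along a non-pendant edge of length $t$, we apply
$\exp(\frac t2\sum Z_{ij})$, where the sum is over ordered pairs of distinct
islands of that edge.
\end{itemize}
Lineages thus choose parents independently with the correct probabilities,
and any two in the same edge are joined at rate 1. If $\nu$ is the
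distribution of the final state, then $\pi\nu$ is the distribution of the
forest that reaches the root of $\N$. Hence $K\pi\nu=P$. The mainland is
empty under $\nu$.

\medskip
\noindent\textbf{Step 2: $\nu$ is nondegenerate.}
Just after the wirings of the pendant edges, different taxa occupy disjoint
sets of islands. The vectors of different words then have disjoint supports.
They are nonzero because, with positive probability, no lineages have been
joined.

Each later operator commutes with restriction to $k$ individuals and never
separates joined leaves. It therefore acts on all the vectors
$(\nu(w,\ell))_\ell$ by one linear map, namely the map that it induces modulo
the states in which some leaves are joined. The operators are invertible.
Indeed, each is an exponential or has the form $(1-\gamma)+\gamma J_{ii'}$
with $J_{ii'}$ idempotent and $\gamma<1$. The induced maps are then
invertible too, so linear independence is preserved.

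\medskip
\noindent\textbf{Step 3: control above the root.}
Apply Lemma \ref{controlLem} to $\nu$ with $t=1$. Let $U_\theta$ be the
resulting schedules, and put $f(\theta)=K\pi U_\theta\nu\in\Delta(Y)$. By
\eqref{neutral}, $f(0)=Ke^{Q}\pi\nu=P$. The operator $K$ fixes every forest
with one tree, so it maps $V^0$ onto the direction space of the affine hull
of $\Delta(Y)$. As a map into this affine hull, $f$ therefore has a
surjective derivative at $0$. By Lemma \ref{coverLem}, $f$ $\eta_P$-covers
$P$ for some $\eta_P>0$.

\medskip
\noindent\textbf{Step 4: passing to a finite network.}
Follow $U_\theta$ by a neutral stage of duration $T$. As $T\to\infty$, the
distribution of the final forest tends to $f(\theta)$ uniformly in $\theta$.
In particular, the forest is a single tree with probability tending to 1. The
mainland stays empty throughout. By Lemma \ref{wireLem}, we can approximate
the whole process uniformly by a family of wirings, and realize these as
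networks.

By Lemma \ref{coverLem}, we obtain a topology $\N_P$ and a continuous family
of parameters whose gene tree distributions still $\eta_P$-cover $P$. In this
family all edges are infinite except for some edges of length zero. The
latter include the pendant edges and are not incident to speciation nodes.

\medskip
\noindent\textbf{Step 5: assembling $\N'$.}
By compactness, finitely many of the open balls of radius $\eta_P$ about
$P\in\mathcal K$ cover $\mathcal K$. Let $P_1,\dots,P_r$ be their centers,
and let $\mathcal O$ be their union.

For topologies $\N_1$ and $\N_2$ on $X$, define $\N_1\|\N_2$ as follows. Join
the two roots under a new root. For each taxon, identify its two leaves into
a hybrid node, and attach a new leaf below that node. Every non-pendant edge
of $\N_1\|\N_2$ lies on a directed path from the new root to a new hybrid
node through one of the two parts. The other part supplies an edge-disjoint
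path with the same ends, so the edge is not a cut edge. The topology
\[
\N'=\N_{P_1}\|\big(\N_{P_2}\|(\cdots\|(\N_{P_r}\|\mathcal H))\big)
\]
therefore has no cut edges other than its pendant edges, and it contains
$\mathcal H$.

Fix $i$, and give $\N_{P_i}$ its family of parameters from Step 4. At the new
hybrid nodes, use inheritance probabilities 0 and 1 that send every lineage
into $\N_{P_i}$. Give length zero to the new edges that lineages cross on
their way there. Give all remaining edges infinite length, and all remaining
hybrid edges inheritance probability $1/2$. The gene tree distributions are
then those of $\N_{P_i}$, so they $\eta_{P_i}$-cover $P_i$. No edge of length
zero is incident to a speciation node.

Now replace the zero lengths by $\varepsilon$, and the inheritance
probabilities 0 and 1 by $\varepsilon$ and $1-\varepsilon$. This gives a
family of ILS-free parameters. Replacing the infinite lengths by
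$1/\varepsilon$ as well gives a family with all lengths in $(0,\infty)$. Gene
tree probabilities are polynomials in the $e^{-t_e}$ and the inheritance
probabilities, so both changes are uniformly small when $\varepsilon$ is. By
Lemma \ref{coverLem}, for small $\varepsilon$ each of the two families
attains every point of $B(P_i,\eta_{P_i})$. Hence $\N'$ imitates every
element of $\mathcal O$.
\end{proof}

\subsection{Proof of Theorem \ref{blobThm}: undetectable 2-blobs}
\label{proofBlob}

\begin{proof}
Take the family of wirings for $k$ individuals given by Lemma \ref{popLem},
and realize it as a segment by Lemma \ref{wireLem}. The distributions of the
forest leaving this segment $\eta$-cover $e^{tQ}F_0$.

Identify the sources of this segment and of $\mathcal H$, identify their
sinks, and add a new top edge and a new bottom edge. The result is a 2-blob
containing $\mathcal H$. Give the two new edges length zero, give
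$\mathcal H$ any parameters, and let lineages enter $\mathcal H$ with
probability zero. The forest distributions are unchanged. As in Step 5 above,
move all lengths slightly into $(0,\infty)$ and all inheritance probabilities
into $(0,1)$. By Lemma \ref{coverLem}, some member of the new family has
forest distribution exactly $e^{tQ}F_0$.

By restriction, the same equality holds when fewer than $k$ lineages enter.
The model treats entering lineages in the same way whatever subtrees they
carry. The 2-blob thus acts as $e^{tQ}$ on every forest with at most $k$
trees, as does an edge of length $t$.
\end{proof}

\subsection{Proof of Theorem \ref{sizeThm}: number of hybridizations}
\label{proofSize}

\begin{proof}[Proof of the upper bound]
By Lemmas \ref{popLem} and \ref{coverLem}, for each $t$ one family of wirings
on $k$ individuals attains $e^{t'Q}F_0$ for all $t'$ near $t$. Since $[a,b]$
is compact, there is a constant $L$ with the following property. For each
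$t\in[a,b]$, some wiring $\mathcal W_t$ with at most $L$ islands and $L$
moves has forest distribution $e^{tQ}F_0$ on $k$ individuals, and hence also
on fewer.

For $2\leq r\leq2L$, apply Theorem \ref{mainThm} to a species tree on $r$
taxa whose internal edges have length zero, with one individual per taxon.
This gives an ILS-free network $\mathcal Y_r$ with gene tree distribution
$KF_0$. We may make all of its edges infinite, since no two lineages leave an
edge together. By restriction, $\mathcal Y_r$ acts as $K$ on lineages that
enter at any subset of its leaves.

We now replace each edge of $\mathcal T$, from the leaves upward, by a graph
that ends in at most $L$ lines, each carrying at most one lineage. All edges
are infinite. A pendant edge becomes a single line. An internal edge of
length $t$ receives $r\leq2L$ lines from its two child edges. For each cell
of $\mathcal W_t$, take a copy of $\mathcal Y_r$ whose root leads into that
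cell. On the $j$th incoming line, place a chain of hybrid nodes that sends a
lineage to the $j$th leaf of a uniformly random copy. Then realize the moves
of $\mathcal W_t$ as in Lemma \ref{wireLem}. At the root of $\mathcal T$,
lead the $r$ incoming lines into one copy of $\mathcal Y_r$.

Lineages entering an internal edge choose cells independently and uniformly,
and those in one cell are joined by $K$. This is the entrance of
$\mathcal W_t$, so the replacement acts as $e^{tQ}$ on any $k$ or fewer
lineages. Every set of at most $k$ individuals therefore has the same gene
tree distribution as in $\mathcal T$. The number of hybrid nodes used for
each edge, and for the root, is bounded in terms of $k$, $a$ and $b$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Deleting all hybrid edges from a network with $h$ hybrid nodes leaves $h+1$
trees. If four taxa lie in one of these trees, then they form the same
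unrooted quartet in every displayed tree. Under $\mathcal T$, however, all
three quartets on these taxa have positive probability. Each of the $h+1$
trees thus contains at most three taxa, and $n\leq3(h+1)$.
\end{proof}

\subsection{Auxiliary lemmas}\label{auxsec}

Lemma \ref{coverLem} turns approximations into exact solutions, and Lemma
\ref{wireLem} turns island processes into networks. Lemma \ref{markLem} is a
combinatorial statement about forests. Lemma \ref{spanLem} uses it to show
that changes in a single migration rate span all directions in $V^0$, and
Lemma \ref{controlLem} makes all these directions available at one schedule.
Lemma \ref{popLem} applies this to a single population.

\begin{myLemma}\label{coverLem}
If $f$ $\eta$-covers $p$, then its image contains $B(p,\eta)$, and every
continuous map close enough to $f$ in the uniform norm also $\eta$-covers
$p$. If $f$ is continuously differentiable on a ball about $0$ and its
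derivative at $0$ is surjective, then $f$ $\eta$-covers $f(0)$ for some
$\eta>0$.
\end{myLemma}

\begin{proof}
For $p'\in B(p,\eta)$, the map $b\mapsto b-f(\phi(b))+p'$ sends $B(p,2\eta)$
into itself. By Brouwer's theorem it has a fixed point $b$, and then
$f(\phi(b))=p'$. The maximum of $|f(\phi(b))-b|$ over the compact ball is
less than $\eta$, which gives the second claim. For the last claim, take
$\phi$ to be a local right inverse given by the inverse function theorem.
\end{proof}

\begin{myLemma}\label{wireLem}\leavevmode
\begin{enumerate}
\item[(a)] Consider an entrance followed by finitely many moves and operators
$\exp(s\sum q_{ij}Z_{ij})$. Suppose that each rate is either zero or a
positive continuous function of a parameter in a compact set. Then the
distribution of the final state is a uniform limit of the distributions given
by families of wirings.
\item[(b)] Every wiring is realized by a network, whose gene tree is the
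final forest of the wiring whenever that forest is a single tree. Its edges
have length zero or infinity. The edges of length zero include the pendant
edges and are not incident to speciation nodes.
\item[(c)] For a wiring with one taxon, there is a segment whose outgoing
forest has the distribution of the final forest of the wiring.
\end{enumerate}
In (b) and (c), the topology does not depend on the probabilities of the
moves, which appear as inheritance probabilities.
\end{myLemma}

\begin{proof}
Part (a) follows from the Lie product formula
\[
\exp\Big(s\sum q_{ij}Z_{ij}\Big)=\lim_{N\to\infty}
\Big(\prod_{i\neq j}\big(1+\tfrac{sq_{ij}}N Z_{ij}\big)\Big)^N,
\]
which holds uniformly for bounded rates. Factors with $sq_{ij}=0$ are
omitted.

For (b), draw each island as a vertical line made of infinite edges, along
which lineages travel upward. Above a taxon with $M$ cells, place a chain of
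$M-1$ hybrid nodes, joined to each other and to the leaf by edges of length
zero. Their $M$ remaining parent edges are the lowest edges of the lines of
the cells. Choose the inheritance probabilities so that each cell is reached
with probability $1/M$. This realizes the entrance.

For each move $1+pZ_{ij}$ in turn, add a hybrid node on line $i$ and a tree
node on line $j$, above all earlier nodes. Make the tree node the second
parent of the hybrid node, by an infinite edge with inheritance probability
$p$. Since the edges are infinite, lineages that meet on a line coalesce
before the next node, as the move requires.

Delete everything that has no taxon below it, and suppress nodes of degree
two. Finally, join the remaining lines one at a time at new speciation nodes,
by infinite edges. For (c), give length zero instead to the edge above each
of these last nodes, so that the forest leaves unchanged.
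\end{proof}

For the next lemma, a \emph{marked forest} is a forest in which some trees
carry one mark each, all marks being distinct. We write $A^\alpha$ for the
tree $A$ with mark $\alpha$. Define linear operators on marked forests by
\begin{align*}
\mu_{\alpha\beta}^{\kappa}(A^\alpha B^\beta F)
 &=\big((A\vee B)^\kappa-A^\kappa B-AB^\kappa\big)F,\\
\rho_{\alpha\beta}(A^\alpha B^\beta F)&=\big((A\vee B)-AB\big)F,
\end{align*}
and let $Q_0$ apply $Q$ to the unmarked trees only. A \emph{program} is a
finite sequence of operators $\mu$ and $Q_0$, applied to a forest of single
leaves that are all marked. The names of the marks are arbitrary. A vector is
\emph{accessible} if it is a linear combination of outputs of programs. A
vector $v\in V_S$ is \emph{pure} if $r_{S'}v=0$ for every proper subset $S'$
of $S$.

\begin{myLemma}\label{markLem}
Let $|S|\geq2$. The pure vectors in $V_S$ are exactly the vectors
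$\rho_{\alpha\beta}v$, where $v$ is accessible, has leaf set $S$, and has
just the two marks $\alpha$ and $\beta$.
\end{myLemma}

\begin{proof}
\textbf{Step 1: these vectors are pure.}
Extend restriction to marked forests, with the value zero when a marked tree
loses all its leaves. From the definitions, restriction commutes with $\mu$,
$\rho$ and $Q_0$. For example, if $A$ disappears and $B$ does not, then
$(A\vee B)^\kappa-A^\kappa B-AB^\kappa$ restricts to $B^\kappa-0-B^\kappa=0$.
Every proper restriction of the input of a program is zero, so
$\rho_{\alpha\beta}v$ is pure.

\medskip
\noindent\textbf{Step 2: reduction to products.}
Call a tree with one leaf a \emph{singleton}. A pure vector is determined by
its coefficients on the forests without singletons. To see this, suppose that
$v\neq0$ is pure and that these coefficients vanish. Choose a forest $F$ in
the support of $v$ with as few singletons as possible, and let $x$ be one of
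them. Any other forest with the same restriction to $S\setminus\{x\}$ has
fewer singletons, so it is not in the support. Hence
$r_{S\setminus\{x\}}v\neq0$, a contradiction.

Define $\sm^\alpha(x)=x^\alpha$ for a leaf $x$, and recursively
\[
\sm^\kappa(A\vee B)=\mu_{\alpha\beta}^\kappa\big(\sm^\alpha(A)\sm^\beta(B)\big),
\qquad
\sg(A\vee B)=\rho_{\alpha\beta}\big(\sm^\alpha(A)\sm^\beta(B)\big).
\]
For a forest $T_1\cdots T_q$ without singletons, the product
$\sg(T_1)\cdots\sg(T_q)$ equals $T_1\cdots T_q$ plus a combination of forests
with more trees. The coefficients of these products on the forests without
singletons thus form a triangular matrix with unit diagonal. It is therefore
enough to show that each such product has the form $\rho_{\alpha\beta}v$ with
$v$ accessible.

Put $[A,B]=\sm^\alpha(A)\sm^\beta(B)+\sm^\alpha(B)\sm^\beta(A)$. A
\emph{monomial} is a vector $[A,B]H$, where $H$ is a possibly empty product
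of factors $\sg(T)$ and all the trees have disjoint leaf sets. Since
$\rho_{\alpha\beta}([A,B]H)=2\,\sg(A\vee B)H$, it suffices to prove that
\emph{every monomial, on every leaf set, is accessible}.

\medskip
\noindent\textbf{Step 3: the action of $Q_0$ on monomials.}
Let $c^\xi$ be the operator that sums over all ways of putting a new mark
$\xi$ on one unmarked tree. It satisfies the product rule, and
\begin{equation}\label{Qcc}
Q_0=\tfrac12\,\rho_{\xi\zeta}\,c^\zeta c^\xi.
\end{equation}
The definitions give
$c^\xi\rho_{\alpha\beta}=\rho_{\alpha\beta}c^\xi+\mu_{\alpha\beta}^\xi$ and
\[
c^\xi\mu_{\alpha\beta}^\kappa(A^\alpha B^\beta F)
=\mu_{\alpha\beta}^\kappa c^\xi(A^\alpha B^\beta F)
-(A^\kappa B^\xi+A^\xi B^\kappa)F .
\]
By induction on $T$, it follows that
\begin{equation}\label{prune}
c^\xi\sm^\alpha(T)=-\sum_R\sm^\alpha(T\setminus R)\,\sm^\xi(R),
\qquad
c^\xi\sg(T)=\sm^\xi(T)-{\sum_R}'\,\sg(T\setminus R)\,\sm^\xi(R).
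\end{equation}
Here $R$ ranges over the subtrees below the non-root nodes of $T$, leaves
included, and $T\setminus R$ is $T$ with $R$ pruned. The primed sum omits the
two children of the root.

By \eqref{Qcc} and \eqref{prune}, $Q_0$ sends a monomial to a linear
combination of monomials on the same leaf set. In each term, $c^\xi$ and
$c^\zeta$ have detached two trees, and $\rho_{\xi\zeta}$ has joined them into
a new factor $\sg$. The tree marked $\alpha$ or $\beta$ changes only if
$c^\xi$ or $c^\zeta$ acts on its factor.

\medskip
\noindent\textbf{Step 4: induction on the number of leaves of $H$.}
If $H$ is empty, then $[A,B]$ is accessible by the definition of $\sm$. Let
$H$ be nonempty, and assume the claim for all products with fewer leaves.

It is enough to treat $[x,y]H$ for leaves $x$ and $y$. Indeed, suppose that
$A$ or $B$ contains a subtree $x\vee y$. Applying $\mu_{\alpha\beta}^\kappa$
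to $[x,y]H$ gives $2\,\sm^\kappa(x\vee y)H$. Multiplication by further marked
leaves preserves accessibility, because a program can ignore them. Further
operators $\mu$ then build both terms of $[A,B]H$.

We now work on the leaf set of $[x,y]H$, and write $\equiv$ for equality
modulo accessible vectors. By the induction hypothesis, on this leaf set
\begin{equation}\label{ind}
[A,B]H'\equiv0\quad\text{whenever $A$ or $B$ is not a leaf.}
\end{equation}
Write $H=\sg(T_1\vee T_2)H_0$, choosing a factor with at least three leaves
if there is one. By \eqref{ind}, the monomial $[x\vee T_1,\,y\vee T_2]H_0$ is
accessible, and so is its image under $Q_0$. In that image, \eqref{ind}
disposes of all terms except those in which both marked trees have been
pruned to single leaves. For this, one of $c^\xi,c^\zeta$ must act on each of
the two marked factors. We obtain
\begin{equation}\label{key}
\sum_{(u,R)}\ \sum_{(u',R')}[u,u']\,\sg(R\vee R')\,H_0\equiv0 .
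\end{equation}
Here $(u,R)$ takes the value $(x,T_1)$, and also the value $(T_1,x)$ if $T_1$
is a leaf. Likewise, $(u',R')$ takes the value $(y,T_2)$, and also $(T_2,y)$
if $T_2$ is a leaf.

\emph{Case 1: neither $T_1$ nor $T_2$ is a leaf.} Then \eqref{key} has one
term, and says that $[x,y]H\equiv0$.

\emph{Case 2: exactly one is a leaf, say $T_1=z$.} Put
$b_z=[x,y]\,\sg(z\vee T_2)H_0$, and define $b_x$ and $b_y$ by permuting
$x,y,z$. Then \eqref{key} says that $b_z+b_x\equiv0$. Permuting the three
leaves gives $b_x+b_y\equiv0$ and $b_y+b_z\equiv0$. Hence $b_z\equiv0$.

\emph{Case 3: all factors of $H$ have two leaves.} Write $T_1=z$ and $T_2=w$,
and apply $Q_0$ instead to $[(z\vee w)\vee x,\ y]H_0$, which is accessible by
\eqref{ind}. The terms in which $c^\xi$ and $c^\zeta$ both act on $H_0$ are
covered by \eqref{ind}. Suppose that exactly one of them acts on $H_0$. If
the other prunes a single leaf, then \eqref{ind} applies again. If it prunes
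$z\vee w$, then the new factor $\sg$ has at least three leaves, and Case 1 or
Case 2 applies.

The remaining terms come from $Q_0\,\sm^\alpha((z\vee w)\vee x)$ and its
analogue for $\beta$. The part of $\sm^\alpha((z\vee w)\vee x)$ with two
unmarked trees is $2x^\alpha zw+z^\alpha xw+w^\alpha xz$, so
\[
Q_0\,\sm^\alpha((z\vee w)\vee x)
=2x^\alpha\sg(z\vee w)+z^\alpha\sg(x\vee w)+w^\alpha\sg(x\vee z).
\]
Put $a_x=[x,y]\,\sg(z\vee w)H_0$, and define $a_z$ and $a_w$ by permuting
$x,z,w$. We have shown that $2a_x+a_z+a_w\equiv0$. Permuting $x,z,w$ gives
three equations with determinant 4. Hence $a_x\equiv0$, which completes the
induction.
\end{proof}

\begin{myLemma}\label{spanLem}
Let $\nu$ be nondegenerate, with island set $I$. Let $I'$ consist of $I$ and
$2|Y|$ new empty islands, and let $\delta>0$. Then $V^0$ is spanned by the
vectors
\[
e^{-|U|Q}\,\pi Z_{ij}U\nu,
\]
where $i\neq j$ are in $I'$ and $U$ is a neutral schedule on $I'$ with
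$|U|<\delta$.
\end{myLemma}

\begin{proof}
Let $\mathcal L$ be the span of the operators $e^{-|U|Q}\pi Z_{ij}U$, acting
on the states on all subsets of $Y$. This space is finite-dimensional, hence
closed, and its elements commute with relabeling and restriction. Clearly
$\mathcal L\nu\subset V^0$, and we must prove equality.

\medskip
\noindent\textbf{Step 1: closure properties of $\mathcal L$.}
Letting $|U|\to0$ shows that $\pi Z_{ij}\in\mathcal L$. Let $L$ be one of the
spanning operators, and let $G$ be neutral with positive rates. Then
$e^{-sQ}Le^{sG}\in\mathcal L$ for small $s>0$. Differentiating at $s=0$, and
then using linearity in $L$ and continuity in the rates, we get
\begin{equation}\label{closure}
LG-QL\in\mathcal L\qquad\text{for all $L\in\mathcal L$ and all neutral $G$
on $I'$.}
\end{equation}
The operator $D_{ij}=J_{ij}-J_{ji}$ is a difference of two neutral
generators. Therefore $LD_{ij}\in\mathcal L$ for all $L\in\mathcal L$.

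\medskip
\noindent\textbf{Step 2: representing marks by pairs of islands.}
Suppose that each mark $\alpha$ in use has its own two islands $\alpha^+$ and
$\alpha^-$. Call the other islands \emph{plain}. Given a marked forest, put
its unmarked trees on any distinct plain islands. Then sum over all ways of
putting each marked tree $A^\alpha$ on $\alpha^+$ or $\alpha^-$, with a
factor $-1$ for each minus sign. We call the result a \emph{lift} of the
marked forest. If $z_a$ is a lift of $F_a$, where the $F_a$ need not be
distinct, we call $\sum\lambda_az_a$ a lift of $\sum\lambda_aF_a$. The
mainland is empty in every lift.

Let $z$ be a lift of $v$. We verify three facts.

\smallskip
\emph{(i) $D_{\alpha^+\beta^+}z$ is a lift of $\mu_{\alpha\beta}^\kappa v$,
where $\kappa^+=\beta^+$, $\kappa^-=\alpha^+$, and the islands
$\alpha^-,\beta^-$ become plain.} Consider the four positions of $A^\alpha$
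and $B^\beta$. The position $(\alpha^+,\beta^+)$ gives $A\vee B$ on $\beta^+$
minus $A\vee B$ on $\alpha^+$, which lifts $(A\vee B)^\kappa$. The position
$(\alpha^+,\beta^-)$ has sign $-1$, and gives $A$ on $\beta^+$ minus $A$ on
$\alpha^+$, with $B$ on $\beta^-$. It thus contributes a lift of
$-A^\kappa B$. In the same way, $(\alpha^-,\beta^+)$ contributes a lift of
$-AB^\kappa$. The position $(\alpha^-,\beta^-)$ gives zero.

\smallskip
\emph{(ii) There are a neutral generator $G$ and a constant $\lambda$ such
that $(G+\lambda)z$ is a lift of $Q_0v$. If all trees are marked, then
$(G+\lambda)z=0$.} Order the marks. Put $q_{ij}=1$ and $q_{ji}=0$ whenever
$i$ belongs to a mark and $j$ is plain or belongs to a later mark. Give all
other pairs the rate $1/2$ in both directions.

For such a mark $\alpha$ and island $j$, the operator
$Z_{\alpha^+j}+Z_{\alpha^-j}$ multiplies $z$ by $-1$. This is because moving
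$A^\alpha$ to $j$ gives the same state from either of its two positions, and
these have opposite signs. The operator
$\frac12(Z_{\alpha^+\alpha^-}+Z_{\alpha^-\alpha^+})$ also multiplies $z$ by
$-1$. The mainland terms of $G$ vanish on $z$. What remains of $G$ is
$\frac12\sum Z_{ij}$ over ordered pairs of plain islands. It moves unmarked
trees among plain islands and joins each pair of them at rate 1, so it sends
$z$ to a lift of $Q_0v$. It sends $z$ to zero if the plain islands are empty.

\smallskip
\emph{(iii) If $\alpha$ and $\beta$ are the only marks, then
$\pi Z_{\alpha^+\beta^+}z=\rho_{\alpha\beta}v$.} The forest changes only in
the position $(\alpha^+,\beta^+)$, where the two marked trees are joined.

\medskip
\noindent\textbf{Step 3: obtaining all pure vectors.}
Fix $k$ with $2\leq k\leq|Y|$, and identify $[k]$ with a subset of $Y$. Name
$2k$ of the new islands $a^\pm$, for $a\in[k]$. Let $z_0$ be the lift of the
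forest of $k$ marked single leaves in which leaf $a$ uses the islands
$a^\pm$. Put $\mathcal U=\mathcal Lz_0\subset V_{[k]}$.

By (ii), $Gz_0=-\lambda z_0$ for some neutral $G$. Hence \eqref{closure}
gives
\[
QLz_0=-\lambda Lz_0-(LG-QL)z_0\in\mathcal U
\qquad\text{for }L\in\mathcal L,
\]
that is, $Q\mathcal U\subset\mathcal U$. Now consider the vector space
$\mathcal R=\{z:\mathcal Lz\subset\mathcal U\}$, which contains $z_0$. If
$z\in\mathcal R$ and $G$ is any neutral generator, then
\[
LGz=(LG-QL)z+QLz\in\mathcal U\qquad\text{for }L\in\mathcal L.
\]
So $\mathcal R$ is invariant under all neutral generators, and therefore
under all $D_{ij}$.

By (i) and (ii), $\mathcal R$ contains a lift of the output $v$ of every
program on $[k]$. If $v$ has just the marks $\alpha$ and $\beta$, then (iii)
gives $\rho_{\alpha\beta}v\in\mathcal U$. By Lemma \ref{markLem},
$\mathcal U$ contains every pure vector in $V_{[k]}$.

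\medskip
\noindent\textbf{Step 4: extracting $z_0$ from $\nu$.}
For a $k$-tuple $\ell$ of distinct islands in $I$, put
\[
D_\ell=\prod_{a=1}^k\big(D_{\ell_a\,a^+}-D_{\ell_a\,a^-}\big).
\]
On a state in which $a^+$ and $a^-$ are empty, the $a$th factor acts as
$J_{\ell_a\,a^+}-J_{\ell_a\,a^-}$. This is zero unless $\ell_a$ is occupied.
Consequently,
\[
r_SD_\ell\nu=0\quad\text{if }|S|<k,
\qquad
r_SD_\ell\nu=\sum_{\sigma:[k]\to S}\nu(\sigma,\ell)\,\sigma z_0
\quad\text{if }|S|=k,
\]
where the sum is over bijections, which act by relabeling.

Fix a pure vector $u\in V_{[k]}$ and a word $w$ that occurs. By Step 3, there
is $L\in\mathcal L$ with $Lz_0=u$. By nondegeneracy, there are numbers
$\lambda_\ell$ such that $\sum_\ell\lambda_\ell\nu(w',\ell)$ is 1 for $w'=w$
and 0 for the other words $w'$. By Step 1, the vector
$v=\sum_\ell\lambda_\ell LD_\ell\nu$ belongs to $\mathcal L\nu$. It satisfies
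\begin{equation}\label{family}
r_Sv=0\quad\text{if }|S|<k,
\qquad
r_Sv=\sum_{\substack{\sigma:[k]\to S\\ \text{with word }w}}\sigma u
\quad\text{if }|S|=k .
\end{equation}

\medskip
\noindent\textbf{Step 5: conclusion.}
Suppose that $v_0\in V^0$ restricts to zero on all sets of size less than
$k$. For $k=2$, this holds for every $v_0\in V^0$. Then $(r_Sv_0)_{|S|=k}$ is
a family of pure vectors, and it is invariant under the group of permutations
within taxa.

Up to a positive factor, the family $(r_Sv)_{|S|=k}$ in \eqref{family} is the
average over this group of a family supported on a single set. That set and
the pure vector on it are arbitrary, so these averages span all invariant
families. We can therefore subtract an element of $\mathcal L\nu$ from $v_0$
so that the result also restricts to zero on all sets of size $k$. Doing this
for $k=2,\dots,|Y|$ shows that $v_0\in\mathcal L\nu$.
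\end{proof}

\begin{myLemma}\label{controlLem}
Let $\nu$ be nondegenerate and let $t>0$. There are schedules $U_\theta$ of
duration $t$, indexed by a closed Euclidean ball about $0$, with the
following properties. Only the rates depend on $\theta$, and they do so
affinely. The schedule $U_0$ is neutral. The derivative at $0$ of the map
$\theta\mapsto\pi U_\theta\nu$ has image $V^0$.
\end{myLemma}

\begin{proof}
For a neutral schedule started from $\nu$, let $\nu_s$ be the distribution at
time $s$, and put
\[
v(s,i,j)=e^{-sQ}\pi Z_{ij}\nu_s\in V^0 .
\]
We first build a neutral schedule for which these vectors span $V^0$. Suppose
that it has been built up to a time $s<t$, that $\nu_s$ is nondegenerate, and
that the vectors obtained so far span a proper subspace $W$ of $V^0$. Apply
Lemma \ref{spanLem} to $\nu_s$. Choose $\delta<t-s$ so small that every
$U\nu_s$ in that lemma is nondegenerate, which is possible because the rates
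are bounded. The lemma gives $U$, $i$ and $j$ with
\[
e^{-|U|Q}\pi Z_{ij}U\nu_s\notin e^{sQ}W .
\]
Append $U$ to the schedule. The earlier vectors are unchanged, and
$v(s+|U|,i,j)\notin W$.

After finitely many steps we have a basis $v(s_a,i_a,j_a)$, $a=1,\dots,d$, of
$V^0$, with all $s_a<t$. Add a last neutral stage to reach the duration $t$,
and call the schedule $U_0$.

For a small $\tau>0$, define $U_\theta$ by adding $\theta_a$ to the rate
$q_{i_aj_a}$ during $[s_a,s_a+\tau]$, subdividing stages as needed. The rates
stay positive for small $\theta$. By Duhamel's formula and \eqref{neutral},
\[
\frac{\partial}{\partial\theta_a}\,\pi U_\theta\nu\,\Big|_{\theta=0}
=\int_{s_a}^{s_a+\tau}e^{(t-s)Q}\pi Z_{i_aj_a}\nu_s\,ds
=e^{tQ}\int_{s_a}^{s_a+\tau}v(s,i_a,j_a)\,ds .
\]
The integrands are continuous in $s$, and $e^{tQ}$ is invertible on $V^0$.
For small $\tau$, these $d$ derivatives therefore form a basis of $V^0$.
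\end{proof}

\begin{myLemma}\label{popLem}
Let $Y$ consist of $k$ individuals from one taxon, and let
$t\in(0,\infty)$. For some $\eta>0$, there is a family of wirings whose
forest distributions $\eta$-cover $e^{tQ}F_0$ in the affine space $F_0+V^0$.
\end{myLemma}

\begin{proof}
If $k=1$, then $V^0=0$ and any entrance will do. Otherwise, place all
individuals on the mainland, and run a neutral stage with $k$ islands for
time $t/2$. The resulting distribution $\nu$ is nondegenerate, because there
is only one word of each length and all $\nu(w,\ell)$ are positive. Apply
Lemma \ref{controlLem} with duration $t/2$. By \eqref{neutral},
$\pi U_0\nu=e^{tQ}F_0$. By Lemma \ref{coverLem}, the map
$\theta\mapsto\pi U_\theta\nu$ $\eta$-covers this point for some $\eta>0$.

Now replace the mainland by $M$ cells, and begin with the entrance into these
cells. In every stage, use the rate $1/2$ from each cell to each other cell,
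the rate 1 from each cell to each of the original islands of that stage, and
the rate 0 from these islands to the cells. Keep the rates among the original
islands.

With probability at least $1-\binom k2/M$, the individuals start in distinct
cells. Condition on this event and regard all cells as a single location. Two
trees in this location are joined at rate 1, and each moves to each original
island at rate 1. We thus recover exactly the process with a mainland. The
forest distribution therefore tends to $\pi U_\theta\nu$ as $M\to\infty$,
uniformly in $\theta$.

For a large $M$, approximate the process by a family of wirings, using Lemma
\ref{wireLem}(a). Their forest distributions are exchangeable, so they lie in
$F_0+V^0$. Lemma \ref{coverLem} completes the proof.
\end{proof}

\appendix

\begin{center}
\large\textbf{Supplementary Material}
\end{center}

\section{Definitions and notations}

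A rooted binary \emph{network topology} on $X$ is a finite directed acyclic
graph with four kinds of nodes. There is one root, with indegree 0 and
outdegree 2. Tree nodes have indegree 1 and outdegree 2. Hybrid nodes have
indegree 2 and outdegree 1. Leaves have indegree 1 and outdegree 0, and are
labeled bijectively by $X$. Parallel edges are allowed, as in the 2-cycles of
\cite{SolisLemus2020}.

Edges into hybrid nodes are \emph{hybrid edges}, and edges into leaves are
\emph{pendant}. The number of hybridizations is the number of hybrid nodes. A
\emph{cut edge} is an edge whose removal disconnects the graph, and a
\emph{blob} is a maximal connected subgraph with no cut edge of its own. One
network or segment \emph{contains} another if the second is obtained from the
first by deleting edges and nodes and suppressing nodes of degree two.

Each edge $e$ has a length $t_e\in[0,\infty]$. The two edges into a hybrid
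node have inheritance probabilities $\gamma$ and $1-\gamma$, with
$0<\gamma<1$. The values 0 and 1 occur only in intermediate steps of the
proofs.

\section{Probability model for gene trees}

We use the network multispecies coalescent with independent inheritance
\cite{Yu2012}. Each individual starts one lineage at the leaf of its taxon,
and lineages are followed toward the root. In an edge $e$, each pair of
lineages coalesces at rate 1 for a time $t_e$. At a hybrid node, each lineage
picks a parent edge according to the inheritance probabilities, independently
of the others. Above the root, coalescence continues until one lineage
remains. The gene tree topology records which lineages were joined, without
the times or the ranking of these events.

We use two standard properties of this model. First, restricting the gene
tree to a subset of the individuals gives the gene tree distribution of that
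subset. Second, the entries of $e^{tQ}$ are polynomials in $e^{-t}$. Hence
all forest and gene tree probabilities are polynomials in the quantities
$e^{-t_e}\in[0,1]$ and the inheritance probabilities.

\end{document}
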